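\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\env}{\mathscr E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf $M/M/1$ queue in arbitrary exogenous environments and a universal bound for its diffusion approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far an $M/M/1$ queue can be driven from its diffusion approximation by the choice of the environment. For arbitrary exogenous, locally bounded rates, we compare the queue length at any fixed time with the reflected diffusion having the same initial state, drift and infinitesimal variance. We prove that their Wasserstein distance is bounded by an absolute constant, without any heavy-traffic, stability or smoothness assumption. The constant is not computed, but it is at least $3/4$. For the stable queue in two Markovian environments, the steady-state means differ by an amount between $7/16$ and $3/4$. We also consider queues with bounded batches that alternate between an overloaded and an underloaded environment, both allowing unit jumps. Their error is bounded over all times and switching schedules if and only if the ratio of the third to the first infinitesimal moment is the same in the two environments.
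\end{abstract}

\section{Introduction}
Queues whose rates follow an external environment go back at least to Yechiali and Naor \cite{YN}, and they are often studied through heavy-traffic limits (see, for instance, Burman and Smith \cite{BS}). For two Markovian environments, Di Crescenzo {\em et al.}\ \cite{DGKN} wrote the steady-state law of the $M/M/1$ queue as a generalized mixture of two geometric laws. They approximated the queue by a reflected Wiener process whose drift and variance both alternate, and compared the two models numerically.

For constant rates the error of such approximations is well understood. Steady-state bounds that are uniform in the load were obtained for many-server queues by Gurvich {\em et al.}\ \cite{GHM} and Braverman {\em et al.}\ \cite{BDF}. Single-server queues are treated in Huang and Gurvich \cite{HG}, Gaunt and Walton \cite{GW}, Braverman \cite{Br}, and Braverman and Scully \cite{BSc}. Process-level rates are given in Besan\c con {\em et al.}\ \cite{BDM}.

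Less is known when the rates vary. Grosof {\em et al.}\ \cite{GHH} bound the stationary mean under Markov modulation. Nagaev \cite{Na} obtained the Berry--Esseen rate for the crossing of a curved boundary by a homogeneous random walk, with a constant that grows with the slope of the rescaled boundary. For arbitrary rates, the best estimate we know comes from the coupling of Koml\'os, Major and Tusn\'ady \cite{KMT}, applied to the $M_t/M_t/1$ queue by Mandelbaum and Massey \cite{MM}. It gives an error of order $\log(2+T)$ customers, where $T$ is the expected number of arrivals and potential services. This logarithm cannot be removed from the approximation of whole Poisson paths.

\subsection{Motivations}
The comparison in \cite{DGKN} keeps the switching rates fixed while the traffic grows. It suggests the opposite question: {\em can the alternation be chosen so that the errors of successive phases pile up?} There is reason to think so. Whenever the arrival and service rates differ, the net input has a third cumulant that the diffusion ignores. Moreover, the queue may remember its past for arbitrarily long, so no uniform mixing estimate is available.

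We show that the errors cannot pile up. Let $N(t)$ be the queue length, with rates $\lambda(t)$ and $\mu(t)$. Let $X(t)$ be the reflected diffusion with drift $\lambda(t)-\mu(t)$, infinitesimal variance $\lambda(t)+\mu(t)$ and the same initial state. Then the Wasserstein distance satisfies
\begin{equation}\label{eq:main}
d_W\bigl(N(t),X(t)\bigr)\le C_0\qquad\text{for all }t\ge0,
\end{equation}
where $C_0$ is an absolute constant. The reason is that the neglected third cumulant equals the drift, which allows its effect to be written as a time derivative, up to terms with bounded integral. For batch queues in which the two are not proportional, we show that the errors can pile up.

\subsection{Plan of the paper}
Section 2 describes the model and compares the steady-state means in the setting of \cite{DGKN}. In Section 3 we obtain estimates for the transient probabilities that are uniform in the rates. They use standard tools, namely entropy dissipation and a Hardy-type inequality.

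In Section 4 we prove (\ref{eq:main}) by interpolating between the queue and the diffusion, in the spirit of Lindeberg's method, along a scaling modelled on that of \cite{DGKN}. As in the prelimit approach of \cite{Br}, we only use the backward equation of the chain. We then deduce the exact order of the steady-state error in the heavy-traffic limit of \cite{DGKN}. Section 5 contains the criterion for batch queues.

\section{The queueing model}
We allow batches from the start. Fix $K\in\mathbb N$ and locally bounded measurable rates $\nu_k(t)\ge0$, $1\le|k|\le K$. Jumps of size $k$ occur according to independent Poisson processes with intensities $\nu_k$, and $S(s,t)$ is the sum of the jumps in $(s,t]$. The first three infinitesimal moments are
\[
b=\sum_k k\nu_k,\qquad a=\sum_k k^2\nu_k,\qquad c=\sum_k k^3\nu_k .
\]
Let $\Gamma z(t)=z(t)+\sup_{s\le t}(-z(s))^+$ be the reflection map and $\mathcal W$ a standard Wiener process. For $j\in\mathbb N_0$ we set
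\[
N=\Gamma\bigl(j+S(0,\cdot)\bigr),\qquad
X=\Gamma\Bigl(j+\int_0^\cdot b\,ds+\int_0^\cdot\sqrt a\,d\mathcal W\Bigr).
\]
Thus $N$ moves from $n$ to $(n+k)^+$ at rate $\nu_k$. We shall use the conditions
\begin{align}
\nu_1(t)+\nu_{-1}(t)&\ge\gamma\sum_k\nu_k(t),\label{H1}\\
c(t)&=\kappa\, b(t),\label{H2}
\end{align}
where $\gamma>0$ and $\kappa\in\mathbb R$ do not depend on $t$. The $M/M/1$ queue has $\nu_1=\lambda$ and $\nu_{-1}=\mu$, and satisfies both with $K=\gamma=\kappa=1$.

Recall that $d_W(U,V)=\sup|\E h(U)-\E h(V)|$ over all $1$-Lipschitz $h$. For integrable variables it suffices to take $h$ bounded and $C^1$.

\subsection{Steady-state means}
In the model of \cite{DGKN} the rates are $\lambda_i,\mu_i>0$ when the environment $\env(t)$ equals $i\in\{1,2\}$, and $\env$ leaves $i$ at rate $\eta_i$. Put $b_i=\lambda_i-\mu_i$ and $a_i=\lambda_i+\mu_i$. If
\begin{equation}\label{eq:stable}
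\eta_1>0,\qquad\eta_2>0,\qquad \eta_1b_2+\eta_2b_1<0,
\end{equation}
then the queue and the diffusion have steady states $(N,\env)$ and $(X,\env)$.

\begin{proposition}\label{p:means}
Under (\ref{eq:stable}) one has
\[
\frac7{16}\le \E[X|\env=i]-\E[N|\env=i]<\frac34,\qquad i=1,2,
\]
and the constant $3/4$ cannot be lowered.
\end{proposition}

\begin{proof}
By the balance equations, the conditional laws depend only on $\lambda_i/\eta_i$ and $\mu_i/\eta_i$, so we take $\eta_1=\eta_2=1$. Label the environments so that $b_1/a_1\ge b_2/a_2$. Then $b_2<0$. Set
\[
\psi_i=\lambda_i(\xi-1)+\mu_i(1/\xi-1),\qquad \psi_i^*=b_i\xi_*+a_i\xi_*^2/2 .
\]
Here $\xi$ is the unique root in $(0,1)$ of $\psi_1\psi_2=\psi_1+\psi_2$, and $\xi_*$ is the unique negative root of $\psi_1^*\psi_2^*=\psi_1^*+\psi_2^*$. If $W_1$ is the density of $X$ on $\{\env=1\}$, the proofs of Propositions 1 and 6 of \cite{DGKN} give
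\[
\ell:=2\mu_1\PP(N=0,\env=1)=-\frac{b_1+b_2}{\psi_2},\qquad
\ell^*:=a_1W_1(0+)=-\frac{b_1+b_2}{\psi_2^*}.
\]
Let $m_i=\E[N|\env=i]+1/2$. Stationarity of $\E[N;\env=1]$ and of $\E(N+1/2)^2$ yields
\[
m_1-m_2=b_1+\ell,\qquad 2b_1m_1+2b_2m_2+a_1+a_2=0 .
\]
The conditional means of $X$ solve the same system with $\ell^*$ in place of $\ell$. Hence the differences $d_i=\E[X|\env=i]-m_i$ are
\[
d_1=|b_2|\delta,\qquad d_2=b_1\delta,\qquad
\delta=\frac1{\psi_2^*}-\frac1{\psi_2}=\frac1{\psi_1}-\frac1{\psi_1^*}.
\]

Write $\xi=(1-r)/(1+r)$, $\xi_*=-2r_*$, $\bar r=r/(1-r^2)$ and $U_i(z)=a_iz-b_i$. Then $\psi_i=2\bar rU_i(r)$ and $\psi_i^*=2r_*U_i(r_*)$. With $V=1/U_1+1/U_2$, the root equations become $V(r)=2\bar r$ and $V(r_*)=2r_*$. The function $V$ is positive and decreasing to the right of $z_0=(b_1/a_1)^+<1$, and $V(z_0+)>2z_0$. Hence the roots lie there, and $z_0<r<r_*<\bar r$.

The nondecreasing function $U_1/(U_1+U_2)$ equals $1/\psi_2$ at $r$ and $1/\psi_2^*$ at $r_*$. Therefore
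\[
0\le\delta<\frac1{2U_2(r)}\Bigl(\frac1r-\frac1{\bar r}\Bigr)=\frac r{2U_2(r)}<\frac1{4|b_2|}.
\]
So $0\le d_1<1/4$, and $0\le d_2\le d_1$ if $b_1\ge0$. If $b_1<0$, then $U_1(z)\ge2\sqrt{a_1|b_1|z}$ gives
\[
\delta\le\frac1{2\bar r}\Bigl(\frac1{U_1(r)}-\frac1{U_1(\bar r)}\Bigr)
=\frac{a_1r^2}{2U_1(r)U_1(\bar r)}\le\frac{r\sqrt{1-r^2}}{8|b_1|}\le\frac1{16|b_1|},
\]
so that $-1/16\le d_2\le0$.

Finally, take $\lambda_1=n$, $\mu_2=2n$, $\mu_1=\lambda_2=1$ and let $n\to\infty$. Then $z_0\to1$, and $V(z)\to0$ for $z>1$. Thus $r,r_*\to1$ and $\bar r\to\infty$, which gives $d_1\to1/4$.
\end{proof}

\section{Analysis of the transient probabilities}
In this section we assume (\ref{H1}) and $\sum_k\nu_k=1$ on $[0,T]$. The initial state may be any bounded random variable independent of the jumps. Here and in Section 4, the constants $C$ and those implicit in $O(\cdot)$ depend only on $K$, $\gamma$ and $\kappa$.

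For sequences on $\mathbb Z$ we write $\ip gh=\sum_n g_nh_n$, $(\sigma g)_n=g_{n+1}$, $\nabla=1-\sigma^{-1}$ and
\[
L=\sum_k\nu_k(\sigma^k-1),\qquad L^*=\sum_k\nu_k(\sigma^{-k}-1).
\]
Note that $\ip{\nabla g}h=-\ip g{\sigma\nabla h}$.

\subsection{Forward and backward equations}
Fix a bounded sequence $f$ with $|\nabla f|\le1$. For $n\in\mathbb Z$ and $s\le T$, let $\Omega_n$ be the event that $n+S(s,r)\ge0$ for all $r\in[s,T]$. Define
\begin{align*}
F_n(s)&=\PP(N(s)\le n),& p&=\nabla F,\\
G_n(s)&=\PP(\Omega_n),& q&=\nabla G,\\
v_n(s)&=\E[f_{N(T)}\,|\,N(s)=n^+],& w&=\sigma\nabla v,\qquad u=\nabla w.
\end{align*}
Both $p$ and $q$ are probability distributions on $\mathbb N_0$. Two queues started from $n$ and $n+1$ and driven by the same jumps stay one unit apart on $\Omega_n$, and merge otherwise. Hence, with $g=\sigma\nabla f$,
\begin{equation}\label{eq:w}
w_n(s)=\E[g_{n+S(s,T)};\Omega_n],\qquad |w|\le G .
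\end{equation}
The Kolmogorov equations give, on the whole of $\mathbb Z$,
\begin{equation}\label{eq:kolm}
\dot F=L^*F-\alpha,\qquad \dot G=-LG+\beta,\qquad \dot w=-Lw+\beta' .
\end{equation}
Here $\alpha,\beta,\beta'$ equal $L^*F,LG,Lw$ for $n<0$ and vanish for $n\ge0$. They are supported in $[-K,-1]$, and
\[
0\le\alpha_n\le A:=\alpha_{-1},\qquad |\beta_n'|\le\beta_n\le B:=\beta_{-1}.
\]
Time derivatives are understood almost everywhere. The pairings below may be differentiated termwise, since one factor and its derivative are bounded in $\ell^1$, and the other factor and its derivative in $\ell^\infty$. We put $\theta(s)=(1+T-s)^{-1/2}$.

\begin{proposition}\label{p:boundary}
For all $n\in\mathbb N_0$ one has
\[
\int_0^TAq_n\,ds\le1,\qquad\int_0^TBp_n\,ds\le1,\qquad |u_n|\le C(q_n+\theta G_n).
\]
\end{proposition}

\begin{proof}
By (\ref{eq:kolm}),
\[
\frac d{ds}\ip p{\sigma^nG}=\ip\alpha{\sigma^{n+1}q}\ge Aq_n,\qquad
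-\frac d{ds}\ip{\sigma^nF}q=\ip\beta{\sigma^{n+1}p}\ge Bp_n .
\]
Both differentiated quantities lie in $[0,1]$, which proves the first two bounds.

Since $|u|\le2G$, for the third bound we may assume $T-s\ge1$. Choose $e\in\{1,-1\}$ with $m:=\int_s^T\nu_e\ge\gamma(T-s)/2$. Let $M$ count the jumps of size $e$ in $(s,T]$. By Mecke's formula \cite[Theorem 4.1]{LP}, weighting the law of the jumps by $M/m$ amounts to adding one jump of size $e$ at an independent time with density $\nu_e/m$.

Choose $i$ so that $\{i,i+e\}=\{n-1,n\}$. The added jump turns $\Omega_i$ into an event lying between $\Omega_{n-1}$ and $\Omega_n$. Set $Z=e(M/m-1)$. Applying the formula to (\ref{eq:w}) and to $\PP(\Omega_i)$, we obtain
\[
|u_n|\le q_n+\E[|Z|;\Omega_i],\qquad |\E[Z;\Omega_i]|\le q_n .
\]
Now $\PP(\Omega_i|M)$ is a nondecreasing function of $Z$, whereas $Z^-$ is a nonincreasing one. Hence $\E[Z^-;\Omega_i]\le G_i\,\E Z^-\le G_n/(2\sqrt m)$. Since $|Z|=Z+2Z^-$, we get $|u_n|\le2q_n+G_n/\sqrt m$.
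\end{proof}

\subsection{Entropy estimates}
If arrivals or services are switched off, neighbouring probabilities need not be comparable. We therefore smooth all sequences, writing $\tilde g=\chi*g$ with $\chi_n=2^{-|n|}/3$. The smoothing is undone by a finite difference operator:
\begin{equation}\label{eq:inverse}
g=(5-2\sigma-2\sigma^{-1})\tilde g .
\end{equation}
If $g\ge0$ and $g\ne0$, then $\tilde g>0$ and
\begin{equation}\label{eq:comp}
\tfrac12\le\tilde g_{n+1}/\tilde g_n\le2 .
\end{equation}
Eqs.\ (\ref{eq:kolm}) hold for the smoothed sequences, with $\tilde\alpha_n\le CA2^{-|n|}$ and $|\tilde\beta'_n|\le\tilde\beta_n\le CB2^{-|n|}$. Proposition \ref{p:boundary} gives $\int AG_n\,ds\le n+1$ and $\int BF_n\,ds\le n+1$ for $n\ge0$. Therefore
\begin{equation}\label{eq:B}
\mathcal B:=\sum_n2^{-|n|/2}(A\tilde G_n+B\tilde F_n)\qquad\text{satisfies}\qquad\int_0^T\mathcal B\,ds\le C .
\end{equation}
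Let $x=\tilde p/\tilde F$ and $y=\tilde q/\tilde G$. Both take values in $(0,1]$.

\begin{proposition}\label{p:fisher}
One has
\[
\int_0^T\sum_n\tilde p\,\tilde q\,\bigl[x^2+y^2+(\nabla\log\tilde p)^2+(\nabla\log\tilde q)^2\bigr]\,ds\le C .
\]
\end{proposition}

\begin{proof}
For $n\le0$ we have $\tilde p_n=2^n\tilde p_0$. Together with (\ref{eq:comp}) this gives $1/x_n\le3\cdot2^{|n|}$ for all $n$. For $z=(\tilde p\tilde F)^{1/2}$, Eqs.\ (\ref{eq:kolm}) yield
\[
\dot z_n-(L^*z)_n=\sum_k\nu_k\frac{\tilde F_{n-k}}{2\sqrt{x_n}}\bigl(\sqrt{x_{n-k}}-\sqrt{x_n}\bigr)^2-\frac{\nabla\tilde\alpha_n+x_n\tilde\alpha_n}{2\sqrt{x_n}} .
\]
The last term is $O(A2^{-|n|/2})$. Moreover, $\frac d{ds}\ip z{\tilde q}=\ip{\dot z-L^*z}{\tilde q}+\ip z{\nabla\tilde\beta}$ and $z\le\tilde F$. Keeping only $k=\pm1$, and using (\ref{H1}), (\ref{eq:comp}) and $\tilde F\sqrt x\ge\tilde p$, we find
\[
\frac d{ds}\ip z{\tilde q}\ge C^{-1}\sum_n\tilde p\,\tilde q\,(\nabla\log x)^2-C\mathcal B .
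\]
Here $0\le\ip z{\tilde q}\le1$. The same argument applies in reversed time, with $(F,L^*,\alpha)$ and $(G,L,\beta)$ exchanged. By (\ref{eq:B}),
\begin{equation}\label{eq:logxy}
\int_0^T\sum_n\tilde p\,\tilde q\,\bigl[(\nabla\log x)^2+(\nabla\log y)^2\bigr]ds\le C .
\end{equation}

Next we prove a Hardy-type inequality. Put $Z=\tilde F\tilde G$ and $\xi=x^2y$, so that $\nabla Z\ge\tilde p\,\tilde G$ and $Z\xi=\tilde p\,\tilde q\,x$. Summation by parts and $1-r\le-\log r$ give
\[
\sum_n\tilde p_n\tilde q_nx_n^2\le\sum_n\xi_n\nabla Z_n=\sum_nZ_n(\xi_n-\xi_{n+1})\le-\sum_n\tilde p_n\tilde q_nx_n\,(\nabla\log\xi)_{n+1}.
\]
All these series converge absolutely by (\ref{eq:comp}). The Cauchy--Schwarz inequality now gives $\sum\tilde p\tilde qx^2\le C\sum\tilde p\tilde q(\nabla\log\xi)^2$, and the integral of the right side is bounded by (\ref{eq:logxy}). Finally, $\nabla\log\tilde p=\nabla\log x+\nabla\log\tilde F$ and $0\le\nabla\log\tilde F\le2x$. The terms in $y$ and $\nabla\log\tilde q$ are symmetric.
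\end{proof}

The next estimate shows that fourth-order errors have a bounded total effect, however long the horizon.

\begin{proposition}\label{p:fourth}
For each $i\in\mathbb Z$ there is a constant $C_i'$, depending only on $i$, $K$ and $\gamma$, such that
\[
\int_0^T|\ip p{\sigma^i\nabla^4v}|\,ds\le C_i' .
\]
\end{proposition}

\begin{proof}
We have $\nabla^4v=\sigma^{-1}\nabla^2u$. By (\ref{eq:inverse}) and summation by parts, the pairing is a fixed finite combination of terms $\ip{\nabla\tilde p}{\sigma^l\nabla\tilde u}$. Put $H=\tilde q+\theta\tilde G$. By (\ref{eq:comp}) and the arithmetic-geometric mean inequality, it suffices to prove
\begin{equation}\label{eq:two}
\int_0^T\sum_n\tilde p\,\frac{(\nabla\tilde u)^2}H\,ds\le C,\qquad
\int_0^T\sum_nH\,\frac{(\nabla\tilde p)^2}{\tilde p}\,ds\le C .
\end{equation}

{\em First integral.} By Proposition \ref{p:boundary}, $\zeta=\tilde u/H$ satisfies $|\zeta|\le C$. Let $Y=\tilde u^2/H$, so that $0\le Y\le C\tilde G$. We have
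\[
\dot{\tilde u}=-L\tilde u+\nabla\tilde\beta',\qquad \dot H=-LH+\nabla\tilde\beta+\theta\tilde\beta+\tfrac12\theta^3\tilde G .
\]
Since $\dot Y=2\zeta\dot{\tilde u}-\zeta^2\dot H$, it follows that
\[
\frac d{ds}\ip{\tilde p}Y=\sum_{n,k}\nu_k\,\tilde p_nH_{n+k}(\zeta_{n+k}-\zeta_n)^2+O(\mathcal B+\theta^3).
\]
As $\int\theta^3ds\le2$, we obtain $\int\sum\tilde pH(\nabla\zeta)^2ds\le C$. Next, $\tilde u=H\zeta$ and $\nabla H=\nabla\tilde q+\theta\tilde q$ give
\[
\frac{(\nabla\tilde u)^2}H\le C\bigl[H(\nabla\zeta)^2+\tilde q\,(\nabla\log\tilde q)^2+\theta^2\tilde q\,\bigr].
\]
Considering separately $y\ge\theta$ and $y<\theta$, we see that $\theta^2\tilde q\le y^2\tilde q+\theta^3$. The first bound in (\ref{eq:two}) thus follows from Proposition \ref{p:fisher}.

{\em Second integral.} Proposition \ref{p:fisher} covers the part $\tilde q$ of $H$. It remains to bound $\int\theta I\,ds$, where $I=\sum\tilde G(\nabla\tilde p)^2/\tilde p$. By a dyadic decomposition of $T-s$, it is enough to show that
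\begin{equation}\label{eq:log}
\int_{T-\tau}^TI\,ds\le C\log(2+\tau),\qquad0\le\tau\le T .
\end{equation}
The functional $I$ is convex in $p$, and $G$ does not depend on the initial law. We may therefore condition on $N(T-\tau)=m$ and apply (\ref{eq:B}) to the restarted queue.

Let $\delta=(2+\tau)^{-4}$, $\ell=\log(1+1/\delta)$ and $\Lambda(r)=\int_0^r\log(1+r'/\delta)\,dr'$. On $[0,1]$ we have $0\le\Lambda'\le\ell$, $0\le\Lambda(r)\le\ell r$ and $\Lambda''(r)=1/(r+\delta)$. Hence
\begin{align*}
\frac d{ds}\ip{\Lambda(\tilde p)}{\tilde G}
&=\ip{\Lambda'(\tilde p)L^*\tilde p-L^*\Lambda(\tilde p)}{\tilde G}+O(\ell\mathcal B)\\
&\le-C^{-1}\sum_n\tilde G\,\frac{(\nabla\tilde p)^2}{\tilde p+\delta}+C\ell\mathcal B .
\end{align*}
Since $0\le\ip{\Lambda(\tilde p)}{\tilde G}\le\ell$, the sites with $\tilde p_n\ge\delta$ contribute at most $C\ell$ to (\ref{eq:log}). For the other sites we use $|\nabla\tilde p|\le\tilde p$ and $\sum|n-m|\tilde p_n\le C(1+\tau)$. Splitting at $|n-m|=(2+\tau)^2$, their contribution to $I$ is at most $\sum\min(\tilde p_n,\delta)\le C/(2+\tau)$. This proves (\ref{eq:log}).
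\end{proof}

\subsection{Behavior away from the zero state}
We write $np$ for the sequence $(np_n)$.

\begin{proposition}\label{p:interior}
For $1\le n\le16KT$ one has $|\nabla^3v_n(0)|\le C/n$. Moreover, if $N(0)\le3KT+2$, then $\|\nabla^2(np(T))\|_1\le C$.
\end{proposition}

\begin{proof}
The Poisson law $\pi$ with mean $m$ satisfies $\nabla^2\pi_n=\pi_n[1-2n/m+n(n-1)/m^2]$. The bracket has mean square $2/m^2$ under $\pi$, so $\|\nabla^2\pi\|_1\le\sqrt2/m$. Using (\ref{H1}) and Chernoff's bound, we obtain two facts about a time interval of length $r$:
\begin{description}
\item[\rm(a)] the law of the increment of $S$ has second differences of $\ell^1$ norm at most $C/r$;
\item[\rm(b)] the absolute sizes of the jumps add up to at most $2Kr$, except with probability at most $e^{-r/3}$.
\end{description}

Let $n\ge4$ and $r=n/(16K)$. For $n-3\le m\le n-1$, Eq.\ (\ref{eq:w}) and (b) give $|w_m(0)-\E w_{m+S(0,r)}(r)|\le e^{-r/3}$. By (a), $|\nabla^3v_n(0)|\le C/r+4e^{-r/3}$. For $n<4$ we use $|w|\le1$.

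For the second claim let $M\ge8$ be a power of $2$, and let $r=M/(16K)$. Suppose first that $r\le T$. Put $\mathcal A=\{M/2\le N(T-r)\le3M\}$ and $N'=N(T-r)+S(T-r,T)$. Outside the exceptional event in (b), the events $\{N(T)=n\}$ and $\mathcal A\cap\{N'=n\}$ agree for $3M/4\le n\le2M$, and $\mathcal A$ implies $M/4\le N(T)\le4M$. By (a),
\[
\sum_{M\le n<2M}|\nabla^2p_n(T)|\le\frac CM\,\PP\bigl(M/4\le N(T)\le4M\bigr)+Ce^{-r/3}.
\]
If $r>T$, then $N(0)\le7M/16$, so $\PP(N(T)\ge3M/4)\le e^{-r/3}$ and the same bound holds. Multiplying by $2M$ and summing over $M$ gives $\sum n|\nabla^2p_n(T)|\le C$. It remains to note that $\nabla^2(np)_n=n\nabla^2p_n+2\nabla p_{n-1}$.
\end{proof}

\section{Diffusion approximation}
We can now prove the main result.

\begin{proposition}\label{p:main}
Under (\ref{H1}) and (\ref{H2}), for all $j\in\mathbb N_0$ and $t\ge0$ one has
\[
d_W\bigl(N(t),X(t)\bigr)\le C(K,\gamma,\kappa).
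\]
In particular, (\ref{eq:main}) holds for the $M/M/1$ queue with an absolute constant $C_0$.
\end{proposition}

\begin{proof}
{\em Step 1: reductions.} A deterministic time change, common to $N$ and $X$, allows us to assume $\sum\nu_k=1$. Then $|b|\le K$ and $a\le K^2$. If $t<1$, both $\E|N(t)-j|$ and $\E|X(t)-j|$ are bounded, so let $t\ge1$.

Suppose $j\ge\lceil2Kt\rceil$, and let $M$ be the martingale part of either unreflected process. The term added by $\Gamma$ is at most $(\sup_{[0,t]}|M|-Kt)^+\le\sup_{[0,t]} M^2/(4Kt)$. By Doob's inequality its mean is at most $K$. Replacing $j$ by $\lceil2Kt\rceil$ therefore changes $d_W$ by $O(1)$. So we assume $j\le3Kt$.

{\em Step 2: interpolation.} For $0<\epsilon\le1$ let $N^\epsilon$ be the queue with rates
\[
\nu_k^\epsilon=\frac{\nu_k}\epsilon+\frac a2\Bigl(\frac1{\epsilon^2}-\frac1\epsilon\Bigr)\mathbf 1_{\{|k|=1\}} .
\]
Its moments are $b^\epsilon=b/\epsilon$, $a^\epsilon=a/\epsilon^2$ and $c^\epsilon=c/\epsilon$. It satisfies (\ref{H1}) and (\ref{H2}) with the same constants. With $\Delta=\sigma-2+\sigma^{-1}$, we have
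\begin{equation}\label{eq:dL}
\epsilon\,\partial_\epsilon L^\epsilon=-L^\epsilon-\tfrac12a^\epsilon\Delta .
\end{equation}
Let $\varphi$ be the quadratic B-spline, that is, the density of the sum of three independent uniform variables on $[-1/2,1/2]$. It is $C^1$, and for every polynomial $\pi$ of degree at most $2$,
\begin{equation}\label{eq:spline}
\sum_n\varphi(z-n)\pi(n)=\pi(z)+\pi''(z)/8,\qquad z\in\mathbb R.
\end{equation}
Let $h$ be bounded and $C^1$ with $|h'|\le1$, and define
\[
\Phi(\epsilon)=\sum_n\varphi(j/\epsilon-n)\int\E\bigl[h(\epsilon(N^\epsilon(t)+r))\,\big|\,N^\epsilon(0)=n^+\bigr]\varphi(r)\,dr .
\]
Clearly $|\Phi(1)-\E h(N(t))|\le3$. The net input of $\epsilon N^\epsilon$ has independent increments, mean $\int b$, variance $\int a$ and jumps of size at most $K\epsilon$. By the functional central limit theorem and the continuity of $\Gamma$, we get $\Phi(0+)=\E h(X(t))$. The generators are bounded operators depending smoothly on $\epsilon$, so $\Phi$ is $C^1$ on $(0,1]$. It suffices to prove $|\Phi'|\le C$.

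Fix $\epsilon$, and change the clock so that the rates $\nu_k^\epsilon$ add up to one. The horizon becomes $T\ge t/\epsilon\ge1$, and $z:=j/\epsilon\le3KT$. Put $h_\epsilon(r)=h(\epsilon r)/\epsilon$ and $f=h_\epsilon*\varphi$, which are $1$-Lipschitz. We drop the superscript $\epsilon$ and use the notation of Section 3 for this queue, started from $n^+$ with weight $\varphi(z-n)$.

The parameter enters $\Phi$ through the test function, the initial law and the rates. Differentiating in this order, and using Duhamel's formula with (\ref{eq:dL}) for the rates, we obtain
\begin{align}
\Phi'(\epsilon)={}&\ip{np(T)}{f'}-z\sum_n\varphi'(z-n)v_n(0)\nonumber\\
&-\int_0^T\ip p{(L+\tfrac a2\Delta)v}\,ds+O(1).\label{eq:dPhi}
\end{align}

{\em Step 3: cancellation of the third moment.} Define
\[
R=\frac{\sigma-\sigma^{-1}}2-\frac{1+2\kappa}6\,\nabla^3,\qquad J=\sum_kk\nu_k\sigma^k .
\]
The sequence $Rv$ is a finite combination of shifts of $w$, with coefficients that do not depend on time. Also $L(ng)-nLg=Jg$ for every sequence $g$. Thus (\ref{eq:kolm}), together with $|w|\le G\le3\tilde G$ and $p\le3\tilde F$, gives
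\begin{equation}\label{eq:mult}
\frac d{ds}\ip{np}{Rv}=\ip p{JRv}+O(\mathcal B).
\end{equation}
Substituting $\sigma=e^\xi$ and expanding at $\xi=0$, we find
\begin{gather*}
R=\xi-\tfrac\kappa3\xi^3+O(\xi^4),\qquad J=b+a\xi+\tfrac c2\xi^2+O(\xi^3),\\
L+\tfrac a2\Delta=b\xi+a\xi^2+\tfrac c6\xi^3+O(\xi^4).
\end{gather*}
Consequently,
\[
JR-L-\tfrac a2\Delta=\tfrac13(c-\kappa b)\,\xi^3+O(\xi^4).
\]
By (\ref{H2}) the cubic term vanishes. The left side is therefore $\nabla^4$ times a Laurent polynomial in $\sigma$ of bounded degree and with bounded coefficients. By Proposition \ref{p:fourth}, we may replace $L+\frac a2\Delta$ by $JR$ in (\ref{eq:dPhi}). Then (\ref{eq:mult}) and (\ref{eq:B}) give
\begin{align}
\Phi'(\epsilon)={}&\ip{np(T)}{f'-Rf}\nonumber\\
&+z\sum_n\bigl[\varphi(z-n)(Rv)_n(0)-\varphi'(z-n)v_n(0)\bigr]+O(1).\label{eq:ends}
\end{align}
Here we used that $Rv$ and $Rf$ are bounded, that $Rv(T)=Rf$ for $n\ge3$, and that $|N(0)-z|\le3/2$.

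{\em Step 4: the two end terms.} We have $f'''(r)=\nabla^3h_\epsilon(r+3/2)$, and Taylor's formula gives
\[
\frac{f(n+1)-f(n-1)}2-f'(n)=\frac14\int_{-1}^1(1-|r|)^2f'''(n+r)\,dr .
\]
Since $|\nabla h_\epsilon|\le1$ and $|\nabla f|\le1$, it follows that $f'-Rf=\nabla^2\psi$ for a sequence with $|\psi|\le C$. Summation by parts and Proposition \ref{p:interior} bound the first term of (\ref{eq:ends}).

The sum in the second term is a linear form, with bounded coefficients, in the values $v_n(0)$ with $|n-z|\le5$. It vanishes on polynomials $\pi$ of degree at most $2$, by (\ref{eq:spline}) and $R\pi=\pi'$. Hence it is at most $C\max_{|n-z|\le5}|\nabla^3v_n(0)|$ in absolute value. This is $O(1)$ for $z\le10$, and $O(1/z)$ for $z>10$ by Proposition \ref{p:interior}. Thus $|\Phi'(\epsilon)|\le C$.
\end{proof}

\subsection{Random environments and heavy traffic}
We call a random environment exogenous if, given the whole path of the rates, $N$ and $X$ evolve as in Section 2. It need not be Markovian.

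\begin{corollary}\label{c:random}
For the $M/M/1$ queue in an exogenous environment with locally bounded rates, (\ref{eq:main}) holds conditionally on any event of positive probability determined by the environment. In particular, for the model of Section 2.1 under (\ref{eq:stable}), the steady-state laws of $N$ and $X$ given $\env=i$ are at distance at most $C_0$. Moreover, $C_0\ge3/4$.
\end{corollary}

\begin{proof}
For a bounded $1$-Lipschitz $h$, apply Proposition \ref{p:main} to each path of the rates and average. For the steady state let $t\to\infty$. The lower bound follows from Proposition \ref{p:means}.
\end{proof}

The heavy-traffic scaling of \cite{DGKN} is
\[
\lambda_i=\frac{\lambda_i^*}\epsilon+\frac{\omega_i^2}{2\epsilon^2},\qquad
\mu_i=\frac{\mu_i^*}\epsilon+\frac{\omega_i^2}{2\epsilon^2},\qquad i=1,2,
\]
with $\lambda_i^*,\mu_i^*,\omega_i>0$. Let $X^\omega$ be the reflected diffusion with drifts $\lambda_i^*-\mu_i^*$ and variances $\omega_i^2$, started from $\epsilon j$. Put $\rho=\max_i(\lambda_i^*+\mu_i^*)/\omega_i^2$.

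\begin{corollary}
If $\epsilon\rho\le2$, then for all $t\ge0$ and all switching rates,
\[
d_W\bigl(\epsilon N(t),X^\omega(t)\bigr)\le\epsilon\,\bigl[C_0+\rho\,\E X^{2\omega}(t)\bigr].
\]
Under (\ref{eq:stable}) the same bound holds in the steady state, and the steady-state distance has exact order $\epsilon$ as $\epsilon\to0$.
\end{corollary}

\begin{proof}
Corollary \ref{c:random} gives $d_W(\epsilon N(t),X^{\hat\omega}(t))\le C_0\epsilon$, where $\hat\omega_i^2=\omega_i^2+\epsilon(\lambda_i^*+\mu_i^*)$. With $\delta=\epsilon\rho/2$ we can write $\hat\omega=(1-\delta)\omega+\delta\omega'$, where $\omega\le\omega'\le2\omega$. Drive all the diffusions by the same environment and Wiener process. Since $z\mapsto\Gamma z(t)$ is convex, $D=X^{\hat\omega}(t)-X^\omega(t)$ satisfies $D^+\le\delta X^{\omega'}(t)$.

Raising the variances amounts in law to adding conditionally independent centred noise. By Jensen's inequality, $\E X^\omega(t)$ is thus nondecreasing in $\omega$. So $\E D\ge0$, and $\E|D|\le2\E D^+\le2\delta\,\E X^{2\omega}(t)$.

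For the steady state, start from $0$ with a stationary environment and let $t\to\infty$. Then $\E X^{2\omega}(t)$ never exceeds its stationary value, which is finite by \cite[Proposition 6]{DGKN}. Finally, the stationary variable $X^\omega$ has a density, so
\[
d_W(\epsilon N,X^\omega)\ge\E\,{\rm dist}(X^\omega,\epsilon\mathbb Z)=(1/4+o(1))\,\epsilon .\qedhere
\]
\end{proof}

\section{Analysis of batch queues in two environments}
We now show that (\ref{H2}) cannot be dropped. Consider two environments with constant rates $\nu_k^{(i)}$, $1\le|k|\le K$, and moments $b_i,a_i,c_i$. A {\em schedule} is a map from some interval $[0,t]$ to $\{1,2\}$ with finitely many switches.

\begin{proposition}\label{p:batch}
Assume $b_1>0>b_2$ and $\nu_1^{(i)}+\nu_{-1}^{(i)}>0$ for $i=1,2$.
\begin{description}
\item[\rm(i)] If $c_1/b_1=c_2/b_2$, then $d_W(N(t),X(t))$ is bounded over all initial states, times and schedules.
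\item[\rm(ii)] If $c_1/b_1\ne c_2/b_2$, then for $j=0$ the error $|\E N(t)-\E X(t)|$ is unbounded over times and schedules.
\end{description}
\end{proposition}

\begin{proof}
Part (i) is a case of Proposition \ref{p:main}. For (ii), extend a schedule $\Sigma$ on $[0,t]$ to $\mathbb R$, using environment $1$ before time $0$ and environment $2$ after time $t$. Let $Z$ be the two-sided unreflected process of either model, with $Z(0)=0$. It drifts to $-\infty$ in both directions, and $\sup Z$ has all moments. Let $d(\Sigma)$ be the value of $\E\sup Z$ for the queue minus its value for the diffusion.

Restrict the extended schedule to $[-r,t+r]$ and run it backwards from the empty state. The final content has the law of $\sup_{[-r,t+r]}Z-Z(-r)$, and $\E Z(-r)$ is the same in both models. Letting $r\to\infty$, we see that $d(\Sigma)$ is a limit of errors $\E N-\E X$. It therefore suffices to show that $d$ is unbounded.

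Fix $\Sigma$. Let $\Sigma_n$ consist of $\Sigma$, then environment $2$ for a time $n/|b_2|$, then environment $1$ for a time $(n+\sqrt n)/b_1$, and then a second copy of $\Sigma$, which begins at a time $t_n$. Put
\[
\bar a=\frac{a_1}{b_1}-\frac{a_2}{b_2}>0,\qquad\bar c=\frac{c_1}{b_1}-\frac{c_2}{b_2}\ne0,
\]
and let $\phi$ be the standard normal density. We claim that
\begin{equation}\label{eq:step}
\lim_{n\to\infty}d(\Sigma_n)=d(\Sigma)-\frac{\bar c}{6\,\bar a^{3/2}}\,\phi(\bar a^{-1/2}).
\end{equation}
The increment is nonzero and does not depend on $\Sigma$, so iterating (\ref{eq:step}) proves (ii). In the rest of the proof, constants may depend on $\Sigma$ and on the rates.

Let $I_1=[-n^{1/4},t+n^{1/4}]$ and $I_2=I_1+t_n$. Under $\Sigma_n$, set $Y_1=\sup_{I_1}Z$ and $Y_2=\sup_{I_2}Z-Z(t_n)$. These variables have the same law and are bounded in $L^2$, and their mean tends to the value of $\E\sup Z$ under $\Sigma$. The complement of $I_1\cup I_2$ consists of four stretches of constant environment. On each of them, $Z$ seen from the nearer copy of $\Sigma$ (the first for the two left stretches, the second for the other two) is a L\'evy process with negative drift and exponential moments, observed after time $n^{1/4}$. Hence
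\[
\E\sup_{\mathbb R} Z=\E\sup_{I_1\cup I_2}Z+o(1)=\E Y_1+\E(D+V)^++o(1).
\]
Here $D$ is the increment of $Z$ over the gap between $I_1$ and $I_2$, and $V=Z(t_n)-D+Y_2-Y_1$. The variable $V$ is independent of $D$ and has variance $O(n^{1/4})$. Both models have the same mean $\E(D+V)=\sqrt n+O(1)$ and the same variance $s^2={\rm Var}\,D\sim\bar an$. The third cumulant $k_3$ of $D$ is asymptotic to $\bar cn$ for the queue, and is zero for the diffusion.

Let $g(z)=\int(z+r)^+\phi(r)\,dr$. Uniformly in $z\in\mathbb R$ we have the Edgeworth expansion
\begin{equation}\label{eq:edge}
\E(D-\E D+sz)^+=s\,g(z)-\frac{k_3}{6s^2}\,z\phi(z)+O(n^{-1/2}).
\end{equation}
It is exact for the diffusion. For the queue, let $\Psi$ be the characteristic function of $D-\E D$. Since $|r|=\pi^{-1}\int(1-\cos\xi r)\xi^{-2}d\xi$, the remainder is at most
\[
\int_{\mathbb R}\bigl|\Psi(\xi)-e^{-s^2\xi^2/2}\bigl(1+k_3({\rm i}\xi)^3/6\bigr)\bigr|\,\xi^{-2}d\xi .
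\]
The unit jumps give $|\Psi(\xi)|\le e^{-n(1-\cos\xi)/C}$, so the range $|\xi|>\pi$ contributes $O(n^{-1/2})$. For $|\xi|\le\pi$, expanding the exponent of $\Psi$ bounds the integrand by $C(n\xi^2+n^2\xi^4)e^{-n\xi^2/C}$, whose integral is also $O(n^{-1/2})$. This proves (\ref{eq:edge}).

Apply (\ref{eq:edge}) conditionally on $V$, with $z=(\E D+V)/s$. Then $z\to\bar a^{-1/2}$ in probability. Since $g''=\phi$ is bounded,
\[
s\,\E g(z)=s\,g\bigl(\E(D+V)/s\bigr)+O(n^{-1/4}).
\]
The first term on the right is common to the two models, and (\ref{eq:step}) follows.
\end{proof}

For instance, suppose that single customers and pairs both arrive at rate $1$ in the first environment, and that only single services occur in the second. Then $c_1/b_1=3$ and $c_2/b_2=1$, so the error is unbounded. For a homogeneous random walk, the third moment produces a single bounded correction to the expected maximum (see Siegmund \cite{Si}). The schedules above collect a correction of the same size at each of arbitrarily many time scales.

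\section*{Concluding remarks}
In every exogenous environment with locally bounded rates, the $M/M/1$ queue length at a given time is within a bounded Wasserstein distance of the reflected diffusion with the same first two infinitesimal moments. For fixed-time laws, this removes the logarithm given by strong approximation. For the batch queues of Section 5, such a bound holds exactly when the third moment is proportional to the drift.

We have not determined the best value of $C_0$, and Proposition \ref{p:means} only shows that it is at least $3/4$. The rate at which the error grows in case (ii) of Proposition \ref{p:batch} also remains open.

\end{document}
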